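# THE MAXIMAL ORDER OF MULTISTEP METHODS IN BANACH SPACES, FROM A LIPSCHITZ FIRST TO A LIPSCHITZ THIRD DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic methods for $F(x)=0$ that use $m$ values of $F$ and $d$ values of $F'$ per iteration, in a real Banach space of dimension at least $2(m+d+1)$. For all $m,d$ and every Hölder smoothness $2\le s\le4$, we determine the largest order that can be guaranteed with constants depending only on the smoothness bounds. It is attained by composing five explicit steps. For $d\le2$ the result covers every $s\ge2$. With three values and two derivatives, as in Jaiswal's eighth order method, the maximal order is $7$ for $2\le s\le3$, $s+4$ for $3\le s\le4$, and $8$ for $s\ge4$. On the Hölder scale, a Lipschitz third derivative is therefore necessary for order eight, however these five evaluations are used.

*2020 Mathematics Subject Classification.* 65J15, 65H10, 65Y20.

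*Key words and phrases.* Maximal order, local convergence, Banach space, Hölder smoothness, Kung–Traub problem.

## 1. Introduction

Let $X,Y$ be real Banach spaces and let $F:D\subset X\to Y$ be Fréchet differentiable. We ask how fast a simple solution $x^*$ of
$$F(x)=0\tag{1.1}$$
can be approximated from values of $F$ and $F'$, and how the answer depends on the smoothness of $F$.

Jaiswal [6] studied the iteration $x\mapsto x^+$ given by
$$\begin{aligned}
y&=x-F'(x)^{-1}F(x),\qquad z=x+\tfrac23(y-x),\qquad B=\tfrac12\big(3F'(z)-F'(x)\big),\\
u&=y-\tfrac34B^{-1}\big(F'(z)-F'(x)\big)(y-x),\\
v&=u-B^{-1}F(u),\qquad x^+=v-B^{-1}F(v).
\end{aligned}\tag{1.2}$$
He obtained order eight when $F'''$ is Lipschitz continuous. Argyros, George and Erappa [1] pointed out that (1.2) contains no derivative beyond the first, and proved local convergence under conditions on $F'$ alone. Their estimates do not give order eight, and they propose to measure the order numerically. This leaves a basic question. Is the hypothesis on $F'''$ due to the proof, to the method, or to the information that the method uses?

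The known bounds on order concern very smooth functions. Kung and Traub [10] conjectured that $N$ scalar evaluations give order at most $2^{N-1}$. Woźniakowski [15] developed a theory of maximal order for operator equations. Colbrook [5] recently proved the conjecture for analytic functions. For analytic systems, Castro Marín [4] proved the bound $2^{m+d-1}$ with $m$ values and $d$ Jacobians, without asserting that it is attained. For the information in (1.2), this bound is $16$, whatever the smoothness.

We measure smoothness by an exponent $s$, where $s=2$ means that $F'$ is Lipschitz and $s=4$ means that $F'''$ is Lipschitz. Theorems 2.1 and 3.1 give the exact maximal order for all $2\le s\le4$ and all $m,d$, provided that $\dim X\ge2(m+d+1)$. They also cover $s>4$ when $d\le2$. The competing methods are deterministic and otherwise unrestricted.

For three values and two derivatives, in dimension at least $12$, the maximal order is
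$$\max\{7,\ \min(s,4)+4\}.\tag{1.3}$$
Thus the hypothesis in [6] is forced by the information, and under that hypothesis (1.2) is optimal. A Lipschitz second derivative gives no advantage over a Lipschitz first derivative.

Section 2 constructs the methods and proves their local convergence. Section 3 proves that they are optimal. Section 4 contains examples.

## 2. Local convergence

Let $U(x,\rho)$ denote an open ball. Fix a real $s\ge2$ and put $k=\lceil s\rceil-1$. For $L>0$, let $\mathcal F_s(L)$ consist of the differentiable operators $F$ with a specified zero $x^*$ such that $U(x^*,1)\subset D$, $F'(x^*)$ is invertible, and $G=F'(x^*)^{-1}F$ satisfies on $U(x^*,1)$
$$\|G^{(j)}(x)\|\le L\quad(2\le j\le k),\qquad \|G^{(k)}(x)-G^{(k)}(y)\|\le L\|x-y\|^{s-k}.$$
Since $X$ and $Y$ must be isomorphic, we take $Y=X$.

An *$(m,d)$-method* receives $x_0$, evaluates $F$ at most $m$ times and $F'$ at most $d$ times, and returns a point $x_1$. The type and location of each evaluation, and the output, are arbitrary functions of $x_0$ and the preceding answers. The method has *order $p$ on $\mathcal F_s$* if for each $L$ there are $K,\rho>0$ such that
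$$\|x_1-x^*\|\le K\|x_0-x^*\|^p\qquad\text{for all }F\in\mathcal F_s(L),\ x_0\in U(x^*,\rho).\tag{2.1}$$
For $p>1$, this gives local convergence of the repeated iteration.

For $2\le s\le4$, define five *moves* on pairs $a\ge b\ge0$.

| Move | Image of $(a,b)$ | Cost |
|---|---|---|
| $\mathsf C$ | $(a+b,\ b)$ | 0 |
| $\mathsf P$ | $(2a,\ a+b)$ | 1 |
| $\mathsf M$ | $(\min\{2a+b,\,sa\},\ a)$ | 1 |
| $\mathsf E$ | $(\min\{2a+2b,\,3a,\,sa\},\ \min\{2a+b,\,sa\})$ | 2 |
| $\mathsf T$ | $(sa,\ 2a)$ | 2 |

Each move preserves $a\ge b\ge0$ and is nondecreasing in both variables. Let $p_s(m,d)$ be the **largest first entry obtainable from $(1,0)$ by $m$ moves of total cost at most $d$**. For $s>4$, put $p_s=p_4$.

**Theorem 2.1.** *For every real Banach space $X$ and all $s\ge2$, $m\ge1$, $d\ge0$, there is an $(m,d)$-method of order $p_s(m,d)$ on $\mathcal F_s$.*

*Proof.* We may assume $s\le4$. The steps below are invariant under multiplication of $F$ by an invertible operator, so we may assume $F'(x^*)=I$. Let $\varepsilon=\|x_0-x^*\|$ be small. All implied constants depend only on $L,s,m$.

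A pair $(a,b)$ with $b>0$ will mean that we have a point $x$ and an operator $B$ with
$$x-x^*=O(\varepsilon^a),\qquad B-I=O(\varepsilon^b).$$
For $b=0$ we have only the point. We realize each move with one value of $F$ and as many derivatives as its cost. For small $\varepsilon$, all points lie in $U(x^*,1)$ and all inverses exist by the Banach lemma.

Put $\delta=\varepsilon^a$, $\sigma=\min(s,3)$ and $h=x-x^*$. Let $H=F''(x^*)$ if $s>2$, and $H=0$ if $s=2$. Then $H$ is symmetric and
$$F'(x^*+\zeta)=I+H\zeta+O(\|\zeta\|^{\sigma-1}).\tag{2.2}$$
We have $F(x)=Sh$, where $S=\int_0^1F'(x^*+\theta h)\,d\theta=I+\frac12Hh+O(\delta^{\sigma-1})$. Hence, for invertible $Q$,
$$x-Q^{-1}F(x)-x^*=Q^{-1}(Q-S)h.\tag{2.3}$$
Suppose first that $b>0$, and put $y=x-B^{-1}F(x)$. By (2.3), $y-x^*=O(\varepsilon^{a+b})$.

*Move $\mathsf C$.* Take $x^+=y$ and $B^+=B$.

*Move $\mathsf P$.* Take $B^+=F'(y)$ and $x^+=x-(B^+)^{-1}F(x)$. Then $B^+-I=O(\varepsilon^{a+b})$ and $x^+-x^*=O(\delta^2)$.

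*Move $\mathsf M$.* Put $z=(x+y)/2$ and $\hat x=x-F'(z)^{-1}F(x)$. Take $x^+=\hat x$ and $B^+=F'(z)=I+O(\delta)$. Since $F'(z)-S=O(\varepsilon^{a+b}+\delta^{\sigma-1})$, formula (2.3) gives the required exponent.

*Move $\mathsf E$.* With $z,\hat x$ as above and $v=\hat x-y=O(\varepsilon^{a+b})$, take
$$B^+=F'(\hat x),\qquad x^+=\hat x-(B^+)^{-1}\big(F'(\hat x)-F'(z)\big)v.$$
We have $F(x)+F'(z)(\hat x-x)=0$ and $(x+\hat x)/2=z+v/2$. Therefore (2.2) gives
$$F(\hat x)=\tfrac12H(v,\hat x-x)+O(\delta^\sigma),$$
$$\big(F'(\hat x)-F'(z)\big)v=\tfrac12H(\hat x-x,v)+\tfrac12H(v,v)+O(\delta^\sigma).$$
So $x^+$ differs by $O(\varepsilon^{2a+2b}+\delta^\sigma)$ from the Newton iterate of $\hat x$, whose error is $O(\delta^4)$. Also $B^+-I=O(\|\hat x-x^*\|)$.

*Move $\mathsf T$.* This move does not use $B$. Now let $y=x-F'(x)^{-1}F(x)=x^*+O(\delta^2)$. If $s\le3$, take
$$B^+=F'(y),\qquad x^+=x-2\big(F'(x)+F'(y)\big)^{-1}F(x),$$
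and apply (2.2) and (2.3).

If $s>3$, let $z$ be as in (1.2), and take for $B^+$ and $x^+$ the operator $B$ and the point $u$ defined there. By (2.2), $B^+=I+O(\delta^2)$. The quadrature rule on $[0,1]$ with nodes $0,\frac23$ and weights $\frac14,\frac34$ is exact for quadratics. Hence
$$F(y)=\tfrac34\big(F'(z)-F'(x)\big)(y-x)+O(\delta^s).$$
Thus $x^+=y-(B^+)^{-1}F(y)+O(\delta^s)=x^*+O(\delta^s)$.

If $b=0$, realize $\mathsf C$ by doing nothing, $\mathsf P$ and $\mathsf M$ by a Newton step with $B^+=F'(x)$, and $\mathsf E$ by $\mathsf T$. A maximizing sequence of moves now gives the method. $\square$

**Remark 2.2.** Most of these steps are classical. Move $\mathsf C$ is the chord step [12], and $\mathsf M$ is the step of King [9] and Werner [14]. Move $\mathsf T$ is the trapezoidal method [13] for $s\le3$ and Jarratt's method [8] for $s>3$. Newton steps with the value and derivative taken at different iterates, as in $\mathsf P$, occur in asynchronous methods [2]. Method (1.2) is the sequence $\mathsf T,\mathsf C,\mathsf C$. Our main result, proved next, is that no other step is needed.

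## 3. Maximal order

**Theorem 3.1.** *Let $m\ge1$, $d\ge0$, and let $X$ be a real Banach space with $2(m+d+1)\le\dim X\le\infty$. Suppose that $2\le s\le4$, or that $s>4$ and $d\le2$. Then no $(m,d)$-method has order greater than $p_s(m,d)$ on $\mathcal F_s$.*

We construct the operator while the method runs. Perturbations that preserve earlier answers go back to [3, 15]. Choosing new directions orthogonal to earlier queries is the device of Nemirovsky and Yudin [11]; see also [7]. The new work is Lemma 3.3, which matches every possible placement of the evaluations with the five moves.

**The construction.** Put $n=2(m+d+1)$. Choose bounded linear maps $\iota:\mathbb R^n\to X$ and $\Pi:X\to\mathbb R^n$ with $\Pi\iota=I$. We use operators
$$F(x)=x-\iota R(\Pi x),\qquad R\in C^\infty(\mathbb R^n,\mathbb R^n).$$
An evaluation at $x$ reveals only $R(\Pi x)$ or $R'(\Pi x)$. We therefore identify every point chosen by the method with its image under $\Pi$. We call it a *value point* or a *derivative point*, according to the evaluation.

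Let $\|\cdot\|_s$ be the $C^{k,s-k}$ norm on the Euclidean ball of radius $\|\Pi\|+1$ about $0$. If $\|R\|_s$ is small enough, $R(\xi)=\xi$ and $|\xi|\le1$, then $F\in\mathcal F_s(1)$ with $x^*=\iota\xi$.

Fix a method and take $x_0=0$. The construction is carried out simultaneously for a sequence $\varepsilon\to0$. We pass to subsequences finitely many times. Thus we may assume that the types of the evaluations do not depend on $\varepsilon$, and that every real quantity considered has a limit in $[-\infty,\infty]$.

A function $h$, depending on $\varepsilon$, has *weight* $a$ if $\|h\|_s=O(\varepsilon^{-a})$. A weight is an upper bound, and weights add under multiplication.

After $j$ evaluations, at $y_0,\dots,y_{j-1}$, we will have orthonormal vectors $e_0,\dots,e_{j-1}$ and
$$R=\sum_{i<j}\rho_iq_ie_i,\qquad \xi=\sum_{i<j}\rho_ie_i,\qquad R(\xi)=\xi.$$
All scalar functions used at this stage are smooth and depend only on the coordinates along $e_0,\dots,e_{j-1}$. Their values at $\xi$ therefore do not change later. We use three terms.

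- A function is *hidden* if it vanishes at all value points so far and its gradient vanishes at all derivative points so far.
- A *witness* is a hidden function equal to $1$ at $\xi$.
- An *annihilator* is a function equal to $1$ at $\xi$ and to $0$ at all derivative points so far.

If $h$ is hidden and $h(\xi)$ stays away from zero, then $h/h(\xi)$ is a witness of the same weight.

When the method announces its next evaluation or its output, at $y_j$, we select a witness $q_j$ of some weight $a\ge1$. We choose a unit vector $e_j$ orthogonal to $y_0,\dots,y_j,e_0,\dots,e_{j-1}$, which is possible because $2j+1<n$. We then add $\rho_jq_je_j$ to $R$ and answer with the new operator. Here
$$\rho_j=\eta_j\varepsilon^a,\tag{3.1}$$
where $\eta_j>0$ is independent of $\varepsilon$ and so small that $\|R\|_s$ remains as small as required. Earlier answers are unchanged because $q_j$ is hidden.

Call $u=\langle\cdot,e_j\rangle/\rho_j$ the *coordinate of $y_j$*. It has weight $a$, vanishes at $y_0,\dots,y_j$, and equals $1$ at the new $\xi$. In particular it is an annihilator, and
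$$ug\ \text{ is a witness whenever }g\text{ is an annihilator.}\tag{3.2}$$

A *block* consists of a value of $F$ and all derivatives evaluated before the next value or the output. For each block, let $\pi$ be the orthogonal projection onto the directions chosen up to and including that of its value point. Put $\Delta(y)=|\pi(y-\xi)|$. This distance can only increase from one block to the next. We write $\Delta\gtrsim\varepsilon^c$ if $\Delta/\varepsilon^c$ stays away from zero.

**Lemma 3.2.** *Suppose that a set of value points satisfies $\Delta\gtrsim\varepsilon^c$. Then there is a function $\chi$ of weight $sc$ that vanishes on this set, has zero gradient at all derivative points so far, and eventually equals $1$ at any points $y$ with $\Delta(y)=o(\varepsilon^c)$.*

*Proof.* Let $\Delta\ge2\kappa\varepsilon^c$ on the set. Divide $[\kappa\varepsilon^c,2\kappa\varepsilon^c]$ into more equal intervals than there are derivative points. The interior of one interval contains no value of $\Delta$ at a derivative point. Let $\chi$ be a rescaled smooth step function of $\Delta$, equal to $1$ to the left of that interval and $0$ to the right. Its derivatives of order $j$ are $O(\varepsilon^{-jc})$, so $\|\chi\|_s=O(\varepsilon^{-sc})$. $\square$

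**States.** Let $2\le s\le4$, and suppose that $i$ values and $j$ derivatives have been evaluated. Call a pair *admissible* if it is bounded entrywise by a pair obtained from $(1,0)$ by $i$ moves of total cost at most $j$. Call a number *spare* if it is bounded by the first entry of such a pair of cost at most $j-1$.

Between blocks we will be in one of three states, always with $a\ge1$.

- $S_0(a)$: The number $a$ is spare, and there is a witness of weight $a$.
- $S_1(a,b)$: The pair $(a,b)$ is admissible and $2b\le a$. There are a witness of weight $a$ and an annihilator of weight $b$.
- $S_2(a,b,W)$: The pair $(a,b)$ is admissible, $W\ge1$ is spare, and $b\le W\le a\le2b$. There are a witness of weight $a$ and an annihilator of weight $b$, and the latest coordinate has weight $W$. Moreover, for some $0<c\le a/2$, all value points satisfy $\Delta\gtrsim\varepsilon^c$, and some hidden function $\hat q$ of weight $2W$ satisfies $\hat q(y)\to1$ whenever $\Delta(y)=o(\varepsilon^c)$.

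If $W\ge2c$, Lemma 3.2 supplies $\hat q$, because $sc\le4c\le2W$. We use this below without further comment.

**Lemma 3.3.** *Let $2\le s\le4$. If a block starts in one of the three states, the witnesses can be selected so that it ends in one of them.*

*Proof.* Let $x$ be the value point and $z_1,\dots,z_r$ the derivative points of the block. At $x$ we use the given witness, so the coordinate $u$ of $x$ has weight $a$. The selections at $z_1$ and $z_2$ described below do not depend on how many derivatives follow. We indicate in parentheses the moves that make the new parameters admissible or spare.

All value points have $u=0$, and hence $\Delta\gtrsim\varepsilon^a$. By Lemma 3.2,
$$\text{a witness of weight }sa\text{ is available at every later moment of the block.}\tag{3.3}$$
We use it whenever no other witness is specified. If $r\ge3$, we end in $S_0(sa)$ (move $\mathsf T$). It remains to treat $r\le2$.

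**Step 1: the state $S_0(a)$.** After $x$, the function $u^2$ is a witness of weight $2a$.

- If $r=0$, we are in $S_1(2a,a)$ with annihilator $u$ (move $\mathsf P$).
- If $r=1$, use $u^2$ at $z_1$. By (3.3), we reach $S_2(sa,2a,2a)$ with $c=a$ (move $\mathsf T$ for the pair and $\mathsf P$ for $W$).
- If $r=2$, we reach $S_0(sa)$ (move $\mathsf T$).

For $r\ge1$ we used only three facts: $a$ was spare, a witness of weight $2a$ exists after $x$, and all value points satisfy $\Delta\gtrsim\varepsilon^a$.

**Step 2: the value in states $S_1$ and $S_2$.** Let $g$ be the given annihilator. After $x$, the function $ug$ is a witness of weight $a+b$. If $r=0$, we are in $S_1(a+b,b)$ (move $\mathsf C$).

Let $r\ge1$. In $S_1$, put $w=g$. In $S_2$, let $w$ be the coordinate preceding $u$. In both cases $w$ has weight at most $a$ and vanishes at all derivative points before $x$. In $S_2$ it also vanishes at all value points before $x$.

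Suppose that we are in $S_2$, with $\Delta(x)=o(\varepsilon^c)$ and $w(x)\to0$. Then
$$w^2-w(x)^2\,\hat q/\hat q(x)$$
is hidden, has weight $2W$, and tends to $1$ at $\xi$. Also $w\to0$ at all value points, so they satisfy $\Delta\gtrsim\varepsilon^W$. Step 1 applies with $W$ in place of $a$, which settles this case.

In all other cases use $ug$ at $z_1$. The coordinate $v$ of $z_1$ then has weight $a+b$. From now on, $u_i,w_i,v_i,t_i$ denote values at $z_i$.

**Step 3: the first derivative.** We show that after $z_1$ one of the following holds.

(A) There is a hidden function of weight $2a$ that tends to $1$ at all points $y$ with $\Delta(y)=o(\varepsilon^a)$.

(B) There is an annihilator $t$ of weight $a$ that is a polynomial in $u,w$ with bounded coefficients.

Note that $u(y),w(y)\to1$ when $\Delta(y)=o(\varepsilon^a)$, because both functions have weight $a$.

*State $S_1$.* If $w_1\not\to1$, then $t=w(w-w_1)/(1-w_1)$ has weight $2b\le a$ and gives (B).

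If $w_1\to1$, the function
$$f=u^2-2u_1u\big(1-(1-w/w_1)^2\big)$$
is hidden. Unless $u_1\to\frac12$, the quotient $f/f(\xi)$ has bounded coefficients and gives (A), since $a+2b\le2a$. If $u_1\to\frac12$, then $t=(u-u_1w/w_1)/(1-u_1/w_1)$ gives (B).

*State $S_2$.* If $\Delta(x)\gtrsim\varepsilon^c$, Lemma 3.2 gives (A), since $sc\le2a$. Otherwise $\Delta(x)=o(\varepsilon^c)$ and, by Step 2, $w(x)\not\to0$.

Apply Lemma 3.2 to the value points other than $x$. It gives $\chi$ of weight $2a$ with $\chi(x)=\chi(\xi)=1$. We choose $\chi$ afresh after each derivative. Let $h$ be a polynomial in $u,w$ without constant or linear terms, whose gradient vanishes at the points $z_i$ evaluated so far. Then
$$h-h(x)\chi\ \text{ is hidden.}\tag{3.4}$$

Choose a unit vector $(\alpha,\beta)$ such that $\ell=\alpha u+\beta w$ vanishes at $z_1$. If $\ell(\xi)\to0$, then $|\beta|\to2^{-1/2}$, so $\ell(x)=\beta w(x)$ stays away from zero. By (3.4), $\chi-\ell^2/\ell(x)^2$ gives (A).

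Otherwise put $t=\ell/\ell(\xi)$. If $t(x)^2\not\to1$, then $(t^2-t(x)^2\chi)/(1-t(x)^2)$ gives (A). In the remaining case (B) holds, with $t$ linear and $t(x)\to\pm1$.

*Consequences.* Suppose that (A) holds. If $r=1$, we are in $S_2(2a,a+b,a+b)$, with annihilator $v$, $c=a$, and $\hat q$ given by (A) (moves $\mathsf P$ and $\mathsf C$). If $r=2$, use the witness from (A) at $z_2$. We reach $S_2(sa,2a,2a)$ with $c=a$ (moves $\mathsf T$ and $\mathsf P$).

In case (B), put $a'=\min\{2a+b,sa\}$. Either $vt$ or (3.3) gives a witness of weight $a'$. If $r=1$, we are in $S_1(a',a)$ (move $\mathsf M$).

**Step 4: the second derivative in case (B).** Use the witness of weight $a'$ at $z_2$. The coordinate of $z_2$ has weight $a'$, and $a'$ is now spare (move $\mathsf M$).

Suppose that $(u_2,w_2,v_2)\not\to(1,1,1)$. Then one of
$$\frac{t(u-u_2)}{1-u_2},\qquad\frac{t(w-w_2)}{1-w_2},\qquad\frac{v-v_2t/t_2}{1-v_2/t_2}$$
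is an annihilator of weight $2a$. The third is needed only when $u_2,w_2\to1$, in which case $t_2\to1$. We reach $S_2(sa,2a,a')$ with $c=a$ (move $\mathsf T$).

Now let $(u_2,w_2,v_2)\to(1,1,1)$. It suffices to find a witness of weight $\min\{2a+2b,3a\}$. With (3.3), this puts us in
$$S_2\big(\min\{2a+2b,3a,sa\},\,a',\,a'\big),\qquad c=a,$$
by move $\mathsf E$. The required weight is $2a+2b$ in $S_1$ and $3a$ in $S_2$. By Step 3, the following five cases are exhaustive.

*(i) State $S_1$, with $w_1\not\to1$.* Put $\varphi(w)=((w-w_1)/(1-w_1))^2$ and
$$h=\varphi(w)\,(u^2+\alpha uw+\beta uw^2).$$
This function is hidden from the evaluations before $z_2$. The conditions $\partial_uh=\partial_wh=0$ at $z_2$ form a linear system for $\alpha,\beta$. Its limit is
$$2+\alpha+\beta=0,\qquad\gamma(1+\alpha+\beta)+\alpha+2\beta=0,$$
where $\gamma=\lim\varphi'(1)$ is finite. The determinant is $1$. Hence the system has a bounded solution, and $h(\xi)\to-1$. The weight of $h$ is $\max\{2a+2b,a+4b\}=2a+2b$.

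*(ii) State $S_1$, with $w_1\to1$ and $u_1\to\frac12$.* Put
$$\psi=1-\Big(1-\frac w{w_1}\Big)^2\Big(1-\frac w{w_2}\Big)^2,\qquad\omega=\frac{w(2w_2-w)}{w_1(2w_2-w_1)},$$
$$h=v^2+\alpha(u^2-2u_1u\psi)+\beta v(u-u_1\omega).$$
Each of the three terms is hidden from the evaluations before $z_2$, and $\partial_wh=0$ at $z_2$. The conditions $\partial_uh=\partial_vh=0$ at $z_2$ tend to $\alpha+\beta=0$ and $2+\beta/2=0$. They have a solution with $(\alpha,\beta)\to(4,-4)$. Then $h(\xi)\to-1$, and $h$ has weight $2a+2b$.

*(iii) State $S_2$, with $w(x)\not\to1$.* All value points satisfy $\Delta\gtrsim\varepsilon^W$. In this case we end instead in $S_0(sW)$, by Lemma 3.2 and move $\mathsf T$, since $W$ was spare.

*(iv) State $S_2$, with $w(x)\to1$ and $t(x)\to-1$.* The gradient of $h=2t^3-3t_2t^2$ vanishes at $z_1$ and $z_2$, and $h(\xi)-h(x)\to4$. Now (3.4) gives a witness of weight $3a$.

*(v) State $S_2$, with $w(x)\to1$ and $t(x)\to1$.* Put $\tau=u-w$. The pair $(t,\tau)$ tends to $(1,-1)$ at $x$, and to $(1,0)$ at $\xi$ and $z_2$. Choose a unit vector $(\alpha,\beta)$ with $\alpha\tau(z_1)=\beta$. The functions
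$$t^2,\qquad t^2\tau,\qquad f=t\tau(\alpha\tau-\beta)+\beta t^2\tau,\qquad\tilde f=\tau^2(2\alpha\tau-3\beta)$$
have zero gradient at $z_1$. Their gradients with respect to $(t,\tau)$ at $(1,0)$ are $(2,0)$, $(0,1)$, $(0,0)$ and $(0,0)$.

We can therefore make the gradients of $f$ and $\tilde f$ vanish at $z_2$ by adding $o(1)$ multiples of $t^2$ and $t^2\tau$. Both corrected functions tend to $0$ at $\xi$. Their values at $x$ are $\alpha+o(1)$ and $-2\alpha-3\beta+o(1)$, which cannot both tend to zero. For one of them, (3.4) gives a witness of weight $3a$. $\square$

*Proof of Theorem 3.1.* Let $s\le4$. If the method begins with derivatives, use at each of them the constant witness $1$, with assigned weight $1$. This leads to $S_0(1)$. Otherwise we start in $S_1(1,0)$, with the constant $1$ as witness and annihilator.

By Lemma 3.3, a witness of weight $a\le p_s(m,d)$ exists when the method announces its output $y_N$. We use it there. Since $e_N\perp y_N$, formula (3.1) gives
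$$\|\Pi\|\,\|x_1-x^*\|\ge|y_N-\xi|\ge\eta_N\varepsilon^{p_s(m,d)}.\tag{3.5}$$
Every exponent used in (3.1) is at least $1$, so $\|x_0-x^*\|=O(\varepsilon)$. Thus (2.1) fails for every $p>p_s(m,d)$.

Now let $s>4$ and $d\le2$. We use the moves for $s=4$ and show that polynomial witnesses suffice. Their weights do not depend on $s$. A block starting in $S_1$ and containing no derivative is handled by (3.2).

From $S_0(1)$, the first block gives $S_1(2,1)$ if $r=0$. If $r=1$, its last coordinate has weight $2$. That coordinate is an annihilator and its square is a witness, so we have the pair $(4,2)=\mathsf T(1,0)$.

If the first derivative instead occurs in a block starting in $S_1(1,0)$, Step 3 gives a polynomial witness of weight $2$, and $v$ is an annihilator of weight $1$. This is $S_1(2,1)$ if $r=1$. If $r=2$, we again get $(4,2)$ by squaring the last coordinate.

Any later block containing a derivative starts in $S_1(a,b)$ and has $r=1$. Step 3 gives the weights $\mathsf P(a,b)$ or $\mathsf M(a,b)$ by polynomials. After the last derivative, (3.2) gives move $\mathsf C$ at each value. Hence (3.5) holds again. $\square$

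For two derivatives the maximum has a closed form.

**Corollary 3.4.** *Let $s\ge2$, $\bar s=\min(s,4)$ and $\dim X\ge2m+6$. The maximal order of an $(m,2)$-method on $\mathcal F_s$ is*
$$\begin{cases}
\bar s,&m=1,\\
\max\{\min(2s,5),\ \bar s+2\},&m=2,\\
\max\{7,\ \bar s+4\},&m=3,\\
\lfloor(m+3)^2/4\rfloor-2,&m\ge4.
\end{cases}$$

*Proof.* Move $\mathsf C$ fixes $(1,0)$, and $\mathsf T(1,0)\ge\mathsf E(1,0)$ entrywise. Starting with $\mathsf T$ gives $\bar s+2m-2$.

Otherwise the first useful move gives $(2,1)$. Since $\mathsf P$ dominates $\mathsf C$, for $m\ge2$ we may assume that a second move of cost one occurs, at a position $2\le j\le m$. It acts on $(j,1)$. The final first entry is
$$(j+1)(m-j+2)-2\quad\text{for }\mathsf P,\qquad\min(2j+1,\bar sj)+j(m-j)\quad\text{for }\mathsf M.$$
The second expression can exceed the first only when $j=m$, and it is then at most $2m+1$. For $m\ge3$, the first has maximum $\lfloor(m+3)^2/4\rfloor-2\ge3m-2\ge2m+1$. For $m\ge4$, also $3m-2\ge\bar s+2m-2$. The cases $m=1,2$ follow directly. $\square$

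**Remark 3.5.** (a) In an infinite-dimensional Hilbert space, Theorem 3.1 remains true if $K$ and $\rho$ in (2.1) may depend on $F$. To see this, repeat the construction in stages $\nu=1,2,\dots$, as in the diagonal argument of [5].

Stage $\nu$ starts the method at the current zero. It counts all earlier evaluations as already made, and takes its directions orthogonal to all earlier points and directions. For $\nu>1$, the initial constant $1$ is replaced by the square of the last coordinate of the previous stage. This fixed function is both a witness and an annihilator, and has weight $0$.

Choose the $\eta_j$ so that the new perturbation has norm at most $2^{-\nu-2}$ on $U(0,\nu+1)$. Let $\lambda_\nu=O(\varepsilon)$ be the displacement of the zero in this stage. Fix $\varepsilon$ so small that $\lambda_\nu\le\lambda_{\nu-1}/2$, with $\lambda_0=1$, and
$$\rho_N\ge(2\lambda_\nu)^{p_s(m,d)+1/\nu}.$$
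The limit operator belongs to some $\mathcal F_s(L)$ and gives the same answers in every stage. In stage $\nu$, its initial error is at most $2\lambda_\nu$ and its output error is at least $\rho_N$. This single operator excludes every order above $p_s(m,d)$.

(b) Some restriction on the dimension is necessary. For smooth scalar equations, two values and one derivative give order four [10], whereas $p_s(2,1)=3$. We do not claim that $2(m+d+1)$ is the least sufficient dimension.

(c) For $s>4$ and $d\ge3$, we have proved only that the maximal order is at least $p_4(m,d)$.

## 4. Numerical examples

**Example 4.1.** Enumerating the moves gives the following maximal orders for $\dim X\ge2(m+d+1)$. The last column is the upper bound of [4].

| $(m,d)$ | $s=2$ | $s=3$ | $s=4$ | $2^{m+d-1}$ |
|---|---|---|---|---|
| $(1,2)$ | 2 | 3 | 4 | 4 |
| $(2,2)$ | 4 | 5 | 6 | 8 |
| $(3,2)$ | 7 | 7 | 8 | 16 |
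| $(4,2)$ | 10 | 10 | 10 | 32 |
| $(2,3)$ | 4 | 8 | 10 | 16 |
| $(3,3)$ | 8 | 12 | 14 | 32 |
| $(4,3)$ | 15 | 17 | 20 | 64 |

With two values and two derivatives, order five is possible exactly for $s\ge\frac52$, and order six exactly for $s\ge4$. With two derivatives and at least four values, a Lipschitz first derivative already gives the best order available at any smoothness.

**Example 4.2.** The sequence $\mathsf P,\mathsf P,\mathsf C$ is the method
$$\begin{aligned}
y&=x-F'(x)^{-1}F(x),&z&=y-F'(x)^{-1}F(y),\\
u&=y-F'(z)^{-1}F(y),&x^+&=u-F'(z)^{-1}F(u).
\end{aligned}$$
It uses as many evaluations as (1.2) and has order seven when only $F'$ is Lipschitz. By (1.3), it is optimal for $2\le s\le3$ in dimension at least $12$.

**Example 4.3.** Let $F(x)=x+x^2+|x|^{7/2}$ on $\mathbb R$, with $x^*=0$. This function belongs to $\mathcal F_{7/2}(L)$ for some $L$. As $x\downarrow0$, the quantities in (1.2) satisfy
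$$B=1+2x^2+O(x^{5/2}),\qquad u=\gamma x^{7/2}+O(x^4),\qquad\gamma=\tfrac78\big(1+3^{-3/2}\big)-1\approx0.0434.$$
Each of the last two substeps multiplies the error by $2x^2(1+o(1))$, so $x^+\sim4\gamma x^{15/2}$. The order is $7.5$, the value given by (1.3).
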